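\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\hF}{\widehat{\mathbf{F}}}
\DeclareMathOperator{\range}{range}

\title{A Short Proof of the Interpolation Theorem\\ for Projected Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Benner and Goyal that a
suitable Petrov--Galerkin projection of a polynomial system interpolates its
generalized transfer functions, at points where the original and reduced pencils
are invertible. The proof uses one matrix, the difference between the resolvent
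and its projected counterpart. It needs no tensor matricization, and it shows
that two of the six families of basis vectors in the theorem can be omitted. The
same matrix gives the tangential and parametric versions, with all derivative
conditions following from one telescoping sum. For these versions, the nonlinear
coefficients must be symmetric or the left projection space suitably enlarged,
and the parameter dependence must be Lipschitz at the sample point. Examples of
order two show that these provisos cannot simply be dropped.
\end{abstract}

\noindent\textbf{Key words.} Model order reduction, polynomial dynamical systems,
Petrov--Galerkin projection, tangential interpolation, parametric systems.

\smallskip
\noindent\textbf{AMS subject classifications.} 41A05, 93A15, 93C10, 93C15.

\section{Introduction}
Interpolatory model order reduction replaces a large dynamical system by a small
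one whose transfer functions take the same values at selected frequencies. It
requires linear solves, but no simulations with training inputs. Benner and
Goyal \cite{BG} developed this approach for polynomial systems
\begin{equation}\label{eq:sys}
\begin{aligned}
E\dot x(t)&=Ax(t)+\sum_{\xi=2}^{d}H_\xi\,x(t)^{\otimes\xi}
 +\sum_{\eta=1}^{d}N_\eta\bigl(u(t)\otimes x(t)^{\otimes\eta}\bigr)+Bu(t),
 \qquad x(0)=0,\\
y(t)&=Cx(t),
\end{aligned}
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$ and $y(t)\in\R^q$, whose matrices may depend
on a parameter $\bp\in\R^{n_p}$. Their main result \cite[Theorem~3.1]{BG}
specifies projection spaces that enforce six families of interpolation
conditions for single-input single-output (SISO) systems. They also state
versions for multi-input multi-output (MIMO) systems \cite[Lemma~3.2]{BG} and
for parametric systems \cite[Theorem~5.1]{BG}. These include conditions on
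derivatives, whose proofs are not written out.

The proof in \cite{BG} has three parts. It imports two identities from the
linear theory, derives the right-sided conditions by a primal computation, and
derives the mixed conditions by a dual computation with mode-2 matricizations of
the original and reduced tensors. Goyal, Pontes Duff and Benner \cite{GPB}
extend the result to structured systems along the same lines. They make two
assumptions explicit, namely invertibility of the reduced pencil and symmetry of
the tensors, and they obtain derivative conditions by differentiating the
resolvents.

The arguments closest to ours are the oblique projector proofs of Benner,
Gugercin and Werner for bilinear systems \cite{BGW1,BGW2}; see \cite{BGW3} for
the quadratic-bilinear theory. In particular, \cite[Theorem~3]{BGW1} shows that
mixed conditions for bilinear systems need only basis vectors of lower level.
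The same mechanism is at work below. In \cite[Theorem~3]{BGW2}, parameter
gradients are matched by expanding them with the product rule and comparing
terms; earlier results of this kind are \cite{BBBG,RGB}. Our one tool,
Lemma~\ref{lem:delta}, is a restatement of facts from the linear theory: the
projector argument, and the formula expressing the error as a product of a
primal and a dual factor \cite{Grimme,BGWy}. Deducing Hermite interpolation from
such a product is also known for linear systems \cite{ABG,TBG}. We claim none of
these ideas as new, and we prove what we use.

Our contribution is a shorter route from these facts to the results of
\cite{BG}. We never compute with reduced tensors, since projection merely
replaces each resolvent in a transfer function by another $n\times n$ matrix.
The right-sided and mixed conditions then become two ways for the single
expression \eqref{eq:error} to vanish. This removes the appeal to the linear
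theory, the tensor calculus and the entire dual computation, together with the
hypotheses used only there. All derivative conditions, in frequencies and
parameters alike, follow from the identity \eqref{eq:telescope}, without
differentiating any matrix.

Throughout, the reduced pencil is assumed invertible at the interpolation
points, as the proof in \cite{BG} tacitly requires. With this understanding, we
prove \cite[Theorem~3.1]{BG} in full and under weaker hypotheses. The MIMO and
parametric statements are not true exactly as printed. We prove them for
symmetric coefficients, which is the setting of \cite{GPB}, and for arbitrary
coefficients with a larger left space. For parameter derivatives, we also
require the system matrices to be Lipschitz at the sample point.

Section~\ref{sec:prelim} introduces the transfer functions and the lemma.
Section~\ref{sec:interp} proves the main theorem and its tangential form, and
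Section~\ref{sec:param} treats parameters and derivatives.
Section~\ref{sec:examples} contains examples that explain the assumptions just
mentioned. Our notation is as follows:
\begin{itemize}
\item $X^{\otimes k}$ is the Kronecker product of $k$ copies of $X$, with
$X^{\otimes 0}=1$.
\item $I_n$ is the $n\times n$ identity matrix, and $e_j$ is its $j$th column.
\item $\range(V)$ is the complex column space of $V$, and $X^T$ is the transpose
of $X$, without conjugation.
\end{itemize}

\section{Generalized Transfer Functions and Projected Resolvents}\label{sec:prelim}
We first recall the objects to be compared and then describe the effect of
projection on them. Until Section~\ref{sec:param}, all system matrices are
constant.

\subsection{Generalized transfer functions}
Split $N_\eta=[N_{\eta,1},\dots,N_{\eta,m}]$ into blocks of size
$n\times n^\eta$. By a \emph{coefficient of degree $k$} we mean one of the
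$n\times n^k$ matrices $H_k$ and $N_{k,l}$. Put $K(s)=sE-A$ and
$\Phi(s)=K(s)^{-1}$. For a coefficient $M$ of degree $k$, define
\begin{equation}\label{eq:tf}
\begin{aligned}
\F_L(s)&=C\Phi(s)B,\\
\F_M(s_1,\dots,s_{k+1})&=C\Phi(s_{k+1})M
 \bigl(\Phi(s_k)B\otimes\cdots\otimes\Phi(s_1)B\bigr).
\end{aligned}
\end{equation}
The generalized transfer functions of \cite{BG} are $\F_L$,
$\F_H^{(\xi)}=\F_{H_\xi}$ and
$\F_N^{(\eta)}=[\F_{N_{\eta,1}},\dots,\F_{N_{\eta,m}}]$. It therefore suffices
to consider $\F_L$ and one $\F_M$.

Given $V,W\in\C^{n\times r}$, the reduced-order system has the form
\eqref{eq:sys} with
\begin{equation}\label{eq:rom}
\widehat E=W^TEV,\quad \widehat A=W^TAV,\quad \widehat B=W^TB,\quad
\widehat C=CV,\quad \widehat M=W^TMV^{\otimes k}.
\end{equation}
Its transfer functions $\hF_L$ and $\hF_M$ are given by \eqref{eq:tf} with these
matrices. We call $s\in\C$ \emph{admissible} if both $K(s)$ and
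$\widehat K(s)=W^TK(s)V$ are invertible.

\subsection{Projected resolvents}
For admissible $s$, set
\[
\Psi(s)=V\widehat K(s)^{-1}W^T,\qquad \Delta(s)=\Phi(s)-\Psi(s).
\]
Inserting \eqref{eq:rom} into the definition of the reduced transfer functions
and using $(X\otimes Y)(X'\otimes Y')=XX'\otimes YY'$, we find
\begin{equation}\label{eq:subst}
\begin{aligned}
\hF_L(s)&=C\Psi(s)B,\\
\hF_M(s_1,\dots,s_{k+1})&=C\Psi(s_{k+1})M
 \bigl(\Psi(s_k)B\otimes\cdots\otimes\Psi(s_1)B\bigr).
\end{aligned}
\end{equation}
Thus projection replaces $\Phi$ by $\Psi$ in \eqref{eq:tf} and changes nothing
else.

\begin{lemma}\label{lem:delta}
At every admissible point, the following hold for $f,g\in\C^n$.
\begin{enumerate}
\item[(a)] If $\Phi f\in\range(V)$, then $\Delta f=0$.
\item[(b)] If $\Phi^Tg\in\range(W)$, then $g^T\Delta=0$.
\item[(c)] $\Delta=\Delta K\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
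Since $W^TKV=\widehat K$, we have $\Delta KV=V-V=0$ and
$W^TK\Delta=W^T-W^T=0$. This gives (a), where $f=KVz$ for some $z$, and (b),
where $g^T=z^TW^TK$ for some $z$. Finally,
$\Delta K\Delta=\Delta K\Phi-(\Delta KV)\widehat K^{-1}W^T=\Delta$.
\end{proof}

Part (c) is needed only for derivatives.

\section{Interpolation Properties of the Reduced-Order Systems}\label{sec:interp}
We begin with the main theorem and then add tangential directions.

\subsection{Interpolation for SISO systems}

\begin{theorem}\label{thm:main}
Let $m=q=1$, and let $\sigma_i,\mu_i$, $i\in\{1,\dots,\tilde r\}$, be admissible
points with
\begin{equation}\label{eq:lin}
\Phi(\sigma_i)B\in\range(V),\qquad \Phi(\mu_i)^TC^T\in\range(W).
\end{equation}
Let $M$ be a coefficient of degree $k$, let
$\lambda_1,\dots,\lambda_{k+1}\in\{\sigma_1,\dots,\sigma_{\tilde r}\}$, and let
$\beta\in\{\mu_1,\dots,\mu_{\tilde r}\}$. Then
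\begin{gather}
\F_L(\lambda_1)=\hF_L(\lambda_1),\qquad \F_L(\beta)=\hF_L(\beta),\label{eq:c1}\\
\F_M(\lambda_1,\dots,\lambda_k,\beta)=\hF_M(\lambda_1,\dots,\lambda_k,\beta).
\label{eq:c2}
\end{gather}
If, in addition,
\begin{equation}\label{eq:nonlin}
\Phi(\lambda_{k+1})M\bigl(\Phi(\lambda_k)B\otimes\cdots\otimes\Phi(\lambda_1)B\bigr)
\in\range(V),
\end{equation}
then
\begin{equation}\label{eq:c3}
\F_M(\lambda_1,\dots,\lambda_{k+1})=\hF_M(\lambda_1,\dots,\lambda_{k+1}).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:lin} and Lemma~\ref{lem:delta}, we have $\Delta(\lambda_j)B=0$ and
$C\Delta(\beta)=0$. As $\F_L-\hF_L=C\Delta B$, this proves \eqref{eq:c1}. Put
$f=M(\Phi(\lambda_k)B\otimes\cdots\otimes\Phi(\lambda_1)B)$. Since
$\Psi(\lambda_j)B=\Phi(\lambda_j)B$, subtracting \eqref{eq:subst} from
\eqref{eq:tf} gives, for every admissible $s$,
\begin{equation}\label{eq:error}
(\F_M-\hF_M)(\lambda_1,\dots,\lambda_k,s)=C\Delta(s)f.
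\end{equation}
For $s=\beta$, the factor $C\Delta(s)$ is zero. For $s=\lambda_{k+1}$, the
factor $\Delta(s)f$ is zero by \eqref{eq:nonlin} and Lemma~\ref{lem:delta}(a).
\end{proof}

This contains \cite[Theorem~3.1]{BG}. There, $\range(V)$ is spanned by three
families $V_L,V_N,V_H$, and $\range(W)$ by three families $W_L,W_N,W_H$. The
families $V_L$ and $W_L$ are the vectors in \eqref{eq:lin}, while $V_N$ and
$V_H$ are the vectors in \eqref{eq:nonlin} for $M=N_\eta$ and $M=H_\xi$. The six
conclusions in \cite{BG} are \eqref{eq:c1}, together with \eqref{eq:c2} and
\eqref{eq:c3} for these two choices of $M$. No symmetry of $M$ has been assumed.

\begin{remark}
The families $W_N$ and $W_H$ were not used. They may be replaced by any vectors
that complete $W$ to $r$ columns and keep the points admissible. What they do
provide is a derivative condition. They consist of the vectors
$\Phi(\lambda_1)^Th$, where
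\[
h^T=C\Phi(\beta)M\bigl(\Phi(\lambda_k)B\otimes\cdots\otimes\Phi(\lambda_2)B
\otimes I_n\bigr).
\]
Under \eqref{eq:lin}, formula \eqref{eq:subst} and Lemma~\ref{lem:delta}(c) give
\[
(\F_M-\hF_M)(s,\lambda_2,\dots,\lambda_k,\beta)=h^T\Delta(s)B
=\bigl(h^T\Delta(s)\bigr)K(s)\bigl(\Delta(s)B\bigr).
\]
If $\Phi(\lambda_1)^Th\in\range(W)$, both outer factors vanish at $s=\lambda_1$.
Hence the partial derivatives in $s_1$ also agree at
$(\lambda_1,\dots,\lambda_k,\beta)$.
\end{remark}

\subsection{Tangential interpolation for MIMO systems}\label{sec:mimo}
Now let $m$ and $q$ be arbitrary. Our hypotheses are inclusions in $\range(V)$
and $\range(W)$, so interpolation points can be treated one at a time. Fix an
admissible point $\sigma$, directions $b\in\C^m$ and $c\in\C^q$, and a
coefficient $M$ of degree $k$. For $j\in\{1,\dots,k\}$, define
\[
v=\Phi(\sigma)Bb,\qquad w=\Phi(\sigma)^TC^Tc,\qquad
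h_j^T=w^TM\bigl(v^{\otimes(k-j)}\otimes I_n\otimes v^{\otimes(j-1)}\bigr),
\]
and consider the conditions
\begin{equation}\label{eq:tang}
v,\ \Phi(\sigma)Mv^{\otimes k}\in\range(V),\qquad
w,\ \Phi(\sigma)^Th_1,\ \dots,\ \Phi(\sigma)^Th_k\in\range(W).
\end{equation}

\begin{lemma}\label{lem:tang}
Let $\sigma$ be admissible and assume \eqref{eq:tang}. Put
$D_j=b^{\otimes(k-j)}\otimes I_m\otimes b^{\otimes(j-1)}$ for
$j\in\{1,\dots,k\}$. With all frequency arguments equal to $\sigma$, we have
\[
\F_Lb=\hF_Lb,\qquad c^T\F_L=c^T\hF_L,\qquad
\F_Mb^{\otimes k}=\hF_Mb^{\otimes k},\qquad c^T\F_MD_j=c^T\hF_MD_j.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:delta}, at $\sigma$ we have
\begin{equation}\label{eq:zeros}
\Delta Bb=0,\qquad c^TC\Delta=0,\qquad \Delta Mv^{\otimes k}=0,\qquad
h_j^T\Delta=0.
\end{equation}
The first two identities say that $\Psi Bb=v$ and $c^TC\Psi=w^T$. By
\eqref{eq:subst}, the four differences in question are therefore $C\Delta Bb$,
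$c^TC\Delta B$, $C\Delta Mv^{\otimes k}$ and $h_j^T\Delta B$. They vanish by
\eqref{eq:zeros}.
\end{proof}

To compare with \cite{BG}, call $M$ \emph{symmetric} if
$M(a_k\otimes\cdots\otimes a_1)$ does not depend on the order of the vectors
$a_j$. Averaging over all orders makes a coefficient symmetric without changing
the differential equation \eqref{eq:sys}, although it may change $\F_M$. For
symmetric $M$, all $h_j$ equal $h_1$, which is
$M_{(2)}(v^{\otimes(k-1)}\otimes w)$ in the matricization notation of \cite{BG}.
Hence the spaces of \cite[Lemma~3.2 and Theorem~5.1]{BG} satisfy \eqref{eq:tang}
at each interpolation point when the coefficients are symmetric.\footnote{We
correct evident misprints in \cite{BG}. In these two statements, the leading
resolvent in $W_N$ and $W_H$ must be transposed, as it is in Theorem~3.1 there,
and $\beta$ in Lemma~3.2 means $\sigma_i$. Also, $\widehat E$ is $W^TEV$ in
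(3.7), and $\lambda_\eta$ means $\lambda_\xi$ in (3.9f).} Taking $j=k$, and
letting $M$ run through the $H_\xi$ and the blocks $N_{\eta,l}$,
Lemma~\ref{lem:tang} gives the six value conditions of \cite[Lemma~3.2]{BG}. The
three derivative conditions there are the constant-coefficient case of the next
theorem.

\section{Parametric Systems and Derivative Conditions}\label{sec:param}
Let the system matrices now depend on $\bp$, with $V$ and $W$ constant. Then
$K(s,\bp)=sE(\bp)-A(\bp)$, and everything above applies for each fixed $\bp$.

We call a function $X$ \emph{Lipschitz at} $\theta_0$ if
$X(\theta)=X(\theta_0)+O(\|\theta-\theta_0\|)$. Differentiability at $\theta_0$
is sufficient. The property is preserved by sums, products and Kronecker
products. It is also preserved by inversion if $X_0=X(\theta_0)$ is invertible,
because $X^{-1}-X_0^{-1}=X^{-1}(X_0-X)X_0^{-1}$.

\begin{theorem}\label{thm:param}
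Let $M$ be a coefficient of degree $k$. Let $(\sigma,\bp_0)$ be admissible, and
assume \eqref{eq:tang} at $\bp_0$. Then the conclusions of Lemma~\ref{lem:tang}
hold at $\bp_0$. If, moreover, $E,A,B,C,M$ are Lipschitz at $\bp_0$, then
\begin{align*}
c^T(\F_L-\hF_L)(s,\bp)\,b&=O\bigl(|s-\sigma|^2+\|\bp-\bp_0\|^2\bigr),\\
c^T(\F_M-\hF_M)(\theta)\,b^{\otimes k}&=O\bigl(\|\theta-\theta_0\|^2\bigr),
\end{align*}
as $(s,\bp)\to(\sigma,\bp_0)$ and
$\theta=(s_1,\dots,s_{k+1},\bp)\to\theta_0=(\sigma,\dots,\sigma,\bp_0)$,
respectively. In particular, at these points, $c^T\F_Lb$ and
$c^T\F_Mb^{\otimes k}$ have the same first partial derivatives as their reduced
counterparts in every frequency variable, and also in $\bp$ whenever these
derivatives exist.
\end{theorem}

\begin{proof}
The first assertion is Lemma~\ref{lem:tang} for the system at $\bp_0$. For the
second, all points near $(\sigma,\bp_0)$ are admissible by continuity. Write
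$K_j,\Phi_j,\Psi_j,\Delta_j$ for the values at $(s_j,\bp)$, and put
$x_j=\Phi_jBb$ and $z_j=\Psi_jBb$.

The scalar $c^T\F_Mb^{\otimes k}$ is linear in each $\Phi_j$. By
\eqref{eq:subst}, we reach $c^T\hF_Mb^{\otimes k}$ by replacing $\Phi_j$ with
$\Psi_j$ for $j=1,\dots,k+1$ in turn. Step $j$ subtracts $g_j^T\Delta_jf_j$,
where
\begin{align*}
g_j^T&=c^TC\Phi_{k+1}M(x_k\otimes\cdots\otimes x_{j+1}\otimes I_n\otimes
 z_{j-1}\otimes\cdots\otimes z_1),\qquad f_j=Bb\qquad(j\le k),\\
g_{k+1}^T&=c^TC,\qquad f_{k+1}=M(z_k\otimes\cdots\otimes z_1).
\end{align*}
Adding the steps and applying Lemma~\ref{lem:delta}(c), we obtain
\begin{equation}\label{eq:telescope}
c^T(\F_M-\hF_M)\,b^{\otimes k}
=\sum_{j=1}^{k+1}\bigl(g_j^T\Delta_j\bigr)K_j\bigl(\Delta_jf_j\bigr).
\end{equation}
At $\theta_0$ we have $x_j=z_j=v$, so that $g_j=h_j$ for $j\le k$ and
$f_{k+1}=Mv^{\otimes k}$. By \eqref{eq:zeros}, both outer factors of every
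summand vanish at $\theta_0$. All factors are Lipschitz at $\theta_0$, so every
summand is $O(\|\theta-\theta_0\|^2)$. The linear error is the single product
$(c^TC\Delta)K(\Delta Bb)$, whose outer factors also vanish at $(\sigma,\bp_0)$
by \eqref{eq:zeros}, so it is of second order as well. Finally, a function that
vanishes to second order at a point has derivative zero there.
\end{proof}

For symmetric coefficients and system matrices that are Lipschitz at the sample
points, we can apply Theorem~\ref{thm:param} to every tuple
$(\sigma_i,\bp_i,b_i,c_i)$ and every coefficient, as in Section~\ref{sec:mimo}.
This yields all twelve conditions of \cite[Theorem~5.1]{BG}.

\section{Illustrative Examples}\label{sec:examples}
We have made three assumptions that are not printed in the statements of
\cite{BG}. The following examples show that those statements can fail when any
one of them is omitted. In each example $n=2$, the matrices $V$ and $W$ are
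bases of the spaces prescribed in \cite{BG}, and all coefficients not mentioned
are zero.

\subsection{A singular reduced pencil}
Take $E=I_2$, $A=\operatorname{diag}(-1,-2)$, $B=(1,1)^T$, $C=(1,-2)$,
$\sigma_1=0$ and $\mu_1=1$. Then $V=(1,\tfrac12)^T$,
$W=(\tfrac12,-\tfrac23)^T$, and $\widehat K(s)=(s-1)/6$ is singular at $\mu_1$.
Since $CV=0$, the rational function $\hF_L$ is identically zero, whereas
$\F_L(1)=-1/6$. Interpolation at $\mu_1$ thus fails even after the singularity
is removed.

\subsection{A nonsymmetric coefficient}
With a scalar parameter $p$, take
\[
E=\begin{bmatrix}1&0\\1&1\end{bmatrix},\quad A=-I_2,\quad
B(p)=\begin{bmatrix}1\\p\end{bmatrix},\quad C=e_1^T,\quad
H_2=e_1(e_2\otimes e_1)^T,
\]
and let $\sigma=0$, $p_0=0$ and $b=c=1$. Then $v=w=e_1$, $H_2v^{\otimes2}=0$ and
$h_1=0$, so the construction in \cite{BG} gives $V=W=e_1$. Here
$\widehat K(s)=s+1$ and $\widehat H_2=0$, hence $\hF_{H_2}=0$. However,
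\[
\F_{H_2}(s_1,s_2,s_3,p)=\frac{1}{(1+s_1)(1+s_3)}
\left(\frac{p}{1+s_2}-\frac{s_2}{(1+s_2)^2}\right)
\]
has partial derivatives $-1$ in $s_2$ and $1$ in $p$ at the origin. The vector
of \eqref{eq:tang} that is missing from $\range(W)$ is $\Phi(0)^Th_2=e_2$.

\subsection{Non-Lipschitz parameter dependence}
In \cite[Theorem~5.1]{BG}, differentiability is required of the transfer
functions only. Take $E=I_2$, $A=-I_2$, $B(p)=(1,p^{1/3})^T$ and
$C(p)=(1,p^{2/3})$, with real cube roots. For $\sigma=0$, $p_0=0$ and $b=c=1$,
we get $V=W=e_1$ and
\[
\F_L(s,p)=\frac{1+p}{1+s},\qquad \hF_L(s,p)=\frac{1}{1+s}.
\]
Both functions are smooth near the origin, but their derivatives in $p$ differ.
Some regularity of the system matrices themselves is therefore needed.

\section{Conclusions}
At admissible points, the interpolation theorem of Benner and Goyal follows from
two observations: projection replaces $\Phi$ by $\Psi$, and $\Delta=\Phi-\Psi$
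satisfies $\Delta KV=0$ and $W^TK\Delta=0$. The left basis vectors built from
matricized tensors are not needed for that theorem. They enter in the tangential
and derivative conditions, where \eqref{eq:tang} asks for one such vector per
argument of a coefficient, and these vectors coincide in the symmetric case.
Under \eqref{eq:tang} and Lipschitz parameter dependence, the identity
$\Delta=\Delta K\Delta$ then gives all first-order conditions at once.

\begin{thebibliography}{99}

\bibitem{ABG}
A.~C. Antoulas, C.~A. Beattie, and S.~Gugercin, \emph{Interpolatory model
reduction of large-scale dynamical systems}, in Efficient Modeling and Control
of Large-Scale Systems, Springer, 2010, pp.~3--58.

\bibitem{BBBG}
U.~Baur, C.~Beattie, P.~Benner, and S.~Gugercin, \emph{Interpolatory projection
methods for parameterized model reduction}, SIAM J. Sci. Comput., 33 (2011),
pp.~2489--2518.

\bibitem{BGWy}
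C.~A. Beattie, S.~Gugercin, and S.~Wyatt, \emph{Inexact solves in interpolatory
model reduction}, arXiv:1007.5213, 2010.

\bibitem{BG}
P.~Benner and P.~Goyal, \emph{Interpolation-based model order reduction for
polynomial parametric systems}, arXiv:1904.11891, April 2019. All statement
numbers and comments on wording refer to this version.

\bibitem{BGW1}
P.~Benner, S.~Gugercin, and S.~W.~R. Werner, \emph{Structure-preserving
interpolation of bilinear control systems}, arXiv:2005.00795, 2020.

\bibitem{BGW2}
P.~Benner, S.~Gugercin, and S.~W.~R. Werner, \emph{Structure-preserving
interpolation for model reduction of parametric bilinear systems},
arXiv:2007.11269, 2020.

\bibitem{BGW3}
P.~Benner, S.~Gugercin, and S.~W.~R. Werner, \emph{Structured interpolation for
multivariate transfer functions of quadratic-bilinear systems},
arXiv:2304.14292, 2023.

\bibitem{GPB}
P.~Goyal, I.~Pontes Duff, and P.~Benner, \emph{Dominant subspaces of
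high-fidelity nonlinear structured parametric dynamical systems and model
reduction}, arXiv:2301.09484, 2023.

\bibitem{Grimme}
E.~J. Grimme, \emph{Krylov Projection Methods for Model Reduction}, Ph.D.
thesis, University of Illinois at Urbana-Champaign, 1997.

\bibitem{RGB}
A.~C. Rodriguez, S.~Gugercin, and J.~Borggaard, \emph{Interpolatory model
reduction of parameterized bilinear dynamical systems}, Adv. Comput. Math., 44
(2018), pp.~1887--1916.

\bibitem{TBG}
C.~Tilki, T.~Breiten, and S.~Gugercin, \emph{From interpolation to
$\mathcal H_2$ optimality: Model reduction for infinite-dimensional linear
control systems}, arXiv:2604.12862, 2026.

\end{thebibliography}
\end{document}
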